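# On the Limits of Efficient Agnostic Learning of Basis Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes of bounded basis functions can be learned agnostically, under all distributions, from polynomially many statistical queries. The answer is given by a combinatorial quantity, which we call the mixing function. A class is learnable if and only if $g(x)$ has nearly the same mean when the point $x$ and the function $g$ are the ends of a random edge of a sufficiently good expander as when they are independent. Equivalently, for each input distribution, the class can be closely enclosed between linear combinations of polynomially many functions with polynomially bounded weights. We also show that polynomial-time agnostic learnability from statistical queries is preserved by products, and hence by Boolean operations of fixed arity and by adding a fixed number of polynomial layers. Every fixed size network with piecewise polynomial activations meets the criterion. Yet even for one threshold unit with three inputs, enclosing functions chosen independently of the distribution require exponential size or weight.

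## 1 Introduction

This paper asks which classes of basis functions admit efficient agnostic learning. In the agnostic model [20], examples come from an arbitrary distribution, and the learner must predict almost as well as the best function in a given class. Lee, Bartlett and Williamson [21] showed that, with the quadratic loss, bounded linear combinations of basis functions are efficiently learnable exactly when the basis functions are. They also showed that the fat-shattering function decides whether polynomially many examples suffice. They left open the problem of finding how complex the basis functions can be before efficient learning fails.

We solve this problem for the query complexity of Kearns's statistical query model [19]. Here the learner sees the data through approximate expectations. The model covers regression, boosting and most first-order methods [11], and it is polynomially equivalent to locally private learning [18]. Its lower bounds are unconditional and hold for every hypothesis class. We do not characterize unrestricted polynomial-time learning.

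When the input distribution is known, agnostic query complexity is governed by the statistical query dimension [9], and for uniform or Gaussian inputs by $L^1$ approximation with polynomials [5, 6]. When it is unknown, structural answers have been available for restricted learners. Gollakota, Karmalkar and Klivans [12] related correlational queries to uniform polynomial approximation, and asked about general queries. Edmonds, Nikolov and Ullman [8] related non-interactive private learners to an approximate factorization norm. Diakonikolas, Kane and Ren [7] then showed that general queries beat uniform approximation for monomials, so uniform approximation is not the right criterion.

The closest earlier results are those of Gupta, Hardt, Roth and Ullman [15], who showed that agnostic learning is equivalent to estimating the means of all functions in the class, and of Feldman [10]. Feldman characterized the query complexity of any statistical problem by a game involving reference distributions, candidate solutions and queries. We use ideas from both papers. What we add is a criterion which, like the fat-shattering function, concerns only the array of values $g(x)$, together with a description of the classes that meet it and their closure properties.

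In Section 3, we state the characterization and relate learning to the mixing function. In Section 4, we complete the proof by showing that every learnable class is enclosed, one distribution at a time, by linear combinations of a short list of functions. We then extend the closure theorem of [21] from linear combinations to products and deeper networks, preserving polynomial running time. This contrasts with noise-free learning, where no polynomial-time algorithm is known even for an intersection of two halfspaces [1]. Section 5 gives examples, Section 6 treats the discrete loss, and Section 7 discusses what remains open.

## 2 Definitions and Learning Model

### 2.1 Agnostic Learning from Statistical Queries

The domain $X$ has at most $2^n$ points, so $n$ is the bit length of an instance. Observations $(x,y)$ are drawn from an unknown distribution $P$ on $X\times[-T,T]$, where $T\ge1$. For a distribution $D$, we write $Df$ for the expectation of $f$.

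A *statistical query* of tolerance $\tau$ is a function $\psi:X\times[-T,T]\to[-1,1]$. The oracle may answer with any number within $\tau$ of $P\psi$. A randomized algorithm has *cost* $Q$ if it makes at most $Q$ adaptively chosen queries of tolerance $1/Q$.

For a class $F$, let $q_F(\epsilon,T)$ be the least integer cost of an algorithm which, for every $P$ and every oracle, outputs with probability at least $2/3$ a function $h:X\to\mathbb R$ satisfying
$$\mathbf E(y-h(x))^2\le\inf_{f\in F}\mathbf E(y-f(x))^2+\epsilon .$$

Classes are indexed by $n$. We call $F$ *query-efficiently learnable* if $q_F(\epsilon,T)$ is bounded by a polynomial in $n$, $1/\epsilon$ and $T$. We call it *time-efficiently learnable* if, in addition, the algorithm runs in polynomial time and its queries and hypothesis can be evaluated in polynomial time. Arithmetic operations have unit cost.

### 2.2 Basis Functions, Brackets and Mixing

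Throughout, $\mathcal G\subseteq[-1,1]^X$ is a nonempty class of basis functions. As in [21], $\mathcal N_K^{\mathcal G}$ is the set of finite sums $\sum_iw_ig_i$ with $g_i\in\mathcal G$ and $\sum_i|w_i|\le K$. Efficiency for $\mathcal N_K^{\mathcal G}$ includes polynomial dependence on $K\ge1$.

**Definition 1** *A* dictionary *is a finite set $\Phi\subseteq[-1,1]^X$. Let $D$ be a distribution on $X$.*

- *$\Phi$* $\gamma$-approximates *$\mathcal G$ under $D$ with weight $W$ if each $g\in\mathcal G$ has a $p\in\mathcal N_W^\Phi$ with $D|g-p|\le\gamma$.*
- *$\Phi$* $\gamma$-brackets *$\mathcal G$ under $D$ with weight $W$ if each $g\in\mathcal G$ has $\ell,u\in\mathcal N_W^\Phi$ with $\ell\le g\le u$ on all of $X$ and $D(u-\ell)\le\gamma$.*

*Let $\mathrm{brk}_{\mathcal G}(\gamma)$ be the least positive integer $N$ such that, under every $D$, some dictionary of size at most $N$ $\gamma$-brackets $\mathcal G$ with weight $N$.*

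Bracketing implies approximation. The dictionary is allowed to depend on $D$.

**Definition 2** *A* pairing *is a finitely supported distribution $\mu$ of pairs $(x,g)\in X\times\mathcal G$. Let $\lambda(\mu)$ be the least $\lambda\ge0$ such that, for all real functions $a$ and $b$,*
$$|\mathrm{Cov}(a(x),b(g))|\le\lambda\sqrt{\mathrm{Var}\,a(x)\;\mathrm{Var}\,b(g)} .$$
*Let $\Delta(\mu)=|\mathbf E\,g(x)-\mathbf E\,g(x')|$, where $x'$ has the distribution of $x$ and is independent of $g$. The* mixing function *of $\mathcal G$ is*
$$\mathrm{mix}_{\mathcal G}(\gamma)=\sup\{1/\lambda(\mu):\Delta(\mu)>\gamma\},$$
*or $1$ if there is no such pairing.*

A pairing is a weighted bipartite graph between points and functions, and $\lambda(\mu)$ is its normalized second singular value. Thus $\mathrm{mix}_{\mathcal G}(\gamma)$ measures how good an expander can be while still shifting the mean of $g(x)$ by $\gamma$.

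Shattering supplies one particular expander. Suppose that $d$ points are $\gamma$-shattered, with $d$ even. Choose a random half of them, let $g$ be the function that is high on that half and low on the other, and draw $x$ from the chosen half. This pairing has $\Delta\ge\gamma$ and $\lambda=(d-1)^{-1/2}$. The number of examples needed depends on this one family of expanders. We will see that the number of queries depends on all of them.

## 3 Equivalence of Efficient Learning and Mixing

**Theorem 3** *The following are equivalent.*

1. *$\mathcal G$ is query-efficiently learnable.*
2. *$\mathcal N_K^{\mathcal G}$ is query-efficiently learnable.*
3. *$\mathrm{mix}_{\mathcal G}(\gamma)$ is bounded by a polynomial in $n$ and $1/\gamma$.*
4. *$\mathrm{brk}_{\mathcal G}(\gamma)$ is bounded by a polynomial in $n$ and $1/\gamma$.*

*More precisely, the following bounds hold for every class and every $0<\gamma\le1/5$, with absolute implied constants.*

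*(i) If $Q=\max\{q_{\mathcal G}(1,4/\gamma),\,16/\gamma^2\}$, then $\mathrm{mix}_{\mathcal G}(2\gamma)\le10Q^2/\gamma$.*

*(ii) If $M=\max\{\mathrm{mix}_{\mathcal G}(\gamma),\,1/\gamma\}$, then $\mathrm{brk}_{\mathcal G}(20\gamma)=O(nM^3\log(nM))$.*

*(iii) If $N=\mathrm{brk}_{\mathcal G}(\gamma)$, then $q_{\mathcal N_K^{\mathcal G}}(16KT\gamma,T)=O(nN^3/\gamma^2)$, using hypotheses with values in $[-K,K]$.*

The three bounds give $1\Rightarrow3\Rightarrow4\Rightarrow2$. Also $2\Rightarrow1$, because $\mathcal G\subseteq\mathcal N_1^{\mathcal G}$. We prove (i) in this section and finish (ii) and (iii) in the next.

The proofs use an intermediate notion, a form of Feldman's randomized covers [10]. Write $d_{\mathcal G}(D,D')=\sup_{g\in\mathcal G}|Dg-D'g|$.

**Definition 4** *A random function $\phi:X\to[-1,1]$ is a $(\gamma,s)$-*test at $D$ *if $\mathbf E|D\phi-D'\phi|\ge s$ for every distribution $D'$ with $d_{\mathcal G}(D,D')>\gamma$.*

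We first obtain a test by running a learner on random labels. The device of encoding two distributions as the two label classes is used in [15].

**Lemma 5** *Let $0<\gamma\le1$ and $T=4/\gamma$. Suppose an algorithm of cost $Q\ge T^2$ learns $\mathcal G$ with $\epsilon=1$ and label range $[-T,T]$. Then one run of it, using only statistical queries to $D$, produces a $(\gamma,1/(5Q^2))$-test at $D$.*

**Proof.** Let $P_0$ draw $x$ from $D$ and, independently, $y$ uniformly from $\{-T,T\}$. Run the algorithm, answering each query $\psi$ to within $1/(2Q)$ of $P_0\psi$. Each answer takes one query to $D$. Truncate the output $h$ to $[-T,T]$, which cannot increase its loss. Let $L$ list $h/T$ and the functions $\psi(\cdot,T)$ and $\psi(\cdot,-T)$ for all queries made. The test is a uniformly chosen member of $L$.

Fix $D'$ with $d_{\mathcal G}(D,D')>\gamma$. Choose $g\in\mathcal G$ and a sign $b$ with $b(D'g-Dg)>\gamma$. Let $P$ be the equal mixture of $D'$ labelled $bT$ and $D$ labelled $-bT$. Then
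$$P\psi-P_0\psi=\tfrac12(D'-D)\psi(\cdot,bT),$$
and the loss of any $f$ under $P$ is
$$T^2-bT(D'f-Df)+\mathbf E f(x)^2. \tag{1}$$

Consider the event that $|D\phi-D'\phi|\le1/Q$ for every $\phi\in L$. On this event, all answers given were also legal answers for $P$. By (1), the loss of $g$ is less than $T^2-3$, while that of $h$ is at least $T^2-T^2/Q\ge T^2-1$. So $h$ is not an acceptable output for $P$.

Now take the oracle for $P$ that copies our answers while they are legal and answers exactly thereafter. On the event above, the run with this oracle coincides with ours and fails. Hence the event has probability at most $1/3$. It follows that
$$\mathbf E|D\phi-D'\phi|\ge\frac23\cdot\frac1{2Q+1}\cdot\frac1Q\ge\frac1{5Q^2}.\qquad\square$$

**Lemma 6** *If there is a $(\gamma,s)$-test at every $D$, then $\mathrm{mix}_{\mathcal G}(2\gamma)\le2/(\gamma s)$.*

**Proof.** Given a pairing $\mu$, let $D$ be the distribution of $x$, and $D_g$ its conditional distribution given $g$. For $\phi\in[-1,1]^X$, let $b(g)$ be the sign of $D_g\phi-D\phi$. Then
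$$\mathbf E_g|D_g\phi-D\phi|=\mathrm{Cov}(\phi(x),b(g))\le\lambda(\mu).$$
Averaging over a test at $D$ gives $s\Pr_g[d_{\mathcal G}(D,D_g)>\gamma]\le\lambda(\mu)$. Therefore
$$\Delta(\mu)=|\mathbf E_g(D_gg-Dg)|\le\gamma+2\lambda(\mu)/s .$$
So $\Delta(\mu)>2\gamma$ forces $\lambda(\mu)>\gamma s/2$. $\square$

Lemmas 5 and 6 prove Theorem 3(i).

For the converse, we must build an expander whenever no test exists. We use Grothendieck's theorem in its factorization form (see [23]). It states that if a real matrix $A$ satisfies $|a^{\top}Ab|\le c\|a\|_\infty\|b\|_\infty$ for all vectors $a,b$, then there are probability vectors $\alpha,\beta$ such that
$$|a^{\top}Ab|\le2c\,\|a\|_{L^2(\alpha)}\|b\|_{L^2(\beta)}\quad\text{for all }a,b. \tag{2}$$
Alon *et al.* [2] used Grothendieck's inequality to pass from discrepancy to eigenvalues by deleting vertices. We add weight instead, which keeps exact control of $\Delta$.

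**Lemma 7** *Let $M=\max\{\mathrm{mix}_{\mathcal G}(\gamma),1/\gamma\}$ and $s=1/(5M)$. Then there is a $(5\gamma,s)$-test at every $D$.*

**Proof.** Suppose there is none at $D$. Consider the game in which one player picks $\phi$ from the finite set $\{-1,1\}^X$, the other picks $D'$ with $d_{\mathcal G}(D,D')>5\gamma$, and the payoff is $|D\phi-D'\phi|$. By the minimax theorem, there are finitely many such distributions $D_j$ and a random index $j$ with
$$\mathbf E_j|D_j\phi-D\phi|\le s$$
for all $\phi\in\{-1,1\}^X$. By convexity, this also holds for $\phi\in[-1,1]^X$.

Choose $g_j\in\mathcal G$ with $|D_jg_j-Dg_j|>5\gamma$. Condition $j$ on the more likely sign of this difference, and call the resulting distribution $\pi$. Under $\pi$, the displayed bound holds with $2s$ in place of $s$. Put
$$\bar D=\sum_j\pi(j)D_j,\qquad A(x,j)=\pi(j)\big(D_j(x)-\bar D(x)\big).$$
All rows and columns of $A$ sum to zero. Since $|\bar D\phi-D\phi|\le2s$ for $\phi\in[-1,1]^X$, we have
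$$|a^\top Ab|\le4s\|a\|_\infty\|b\|_\infty,\qquad\Big|\sum_{x,j}A(x,j)g_j(x)\Big|>5\gamma-2s>4\gamma. \tag{3}$$

Take $\alpha,\beta$ from (2) with $c=4s$. Let $\alpha'=(\bar D+\alpha)/2$ and $\beta'=(\pi+\beta)/2$, and define
$$\mu(x,j)=\alpha'(x)\beta'(j)+A(x,j)/4 .$$
This is nonnegative, because $\alpha'(x)\beta'(j)\ge\bar D(x)\pi(j)/4\ge-A(x,j)/4$. Its marginals are $\alpha'$ and $\beta'$.

Let $a$ and $b$ have mean zero and variance one under these marginals. Since $\alpha\le2\alpha'$ and $\beta\le2\beta'$, (2) gives
$$|\mathrm{Cov}_\mu(a,b)|=\tfrac14|a^\top Ab|\le\tfrac14\cdot8s\cdot\sqrt2\cdot\sqrt2=4s .$$
Thus the distribution of $(x,g_j)$ is a pairing with $\lambda\le4s<1/M$. By (3), it has $\Delta>\gamma$. This contradicts $M\ge\mathrm{mix}_{\mathcal G}(\gamma)$. $\square$

## 4 Brackets and Efficient Agnostic Learning

### 4.1 Bounding the Size of the Dictionary

Repeated draws from a test form a bracketing dictionary. The last step of the proof is the duality between indistinguishability and sandwiching, used by Bazzi [3] for pseudorandomness and by Gollakota, Klivans and Kothari [13] for testable learning.

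**Lemma 8** *Let $0<s\le\gamma\le1$ and $0<\delta<1$. There is an $N=O(ns^{-3}\log(2n/(s\delta)))$ with the following property. Suppose each of $\phi_1,\dots,\phi_N$ is a $(\gamma,s)$-test at $D$, conditionally on its predecessors. Then, with probability at least $1-\delta$, the dictionary $\Phi=\{1,\phi_1,\dots,\phi_N\}$ $4\gamma$-brackets $\mathcal G$ under $D$ with weight $19/s$.*

**Proof.** Choose $N$, of the stated order, so that
$$N\ge\frac4s\Big(nk+\ln\frac1\delta\Big),\qquad\text{where }k=\lceil32s^{-2}\ln(4N+4)\rceil .$$

There are at most $2^{nk}$ empirical distributions of sequences of $k$ points. Fix one, $D''$, with $d_{\mathcal G}(D,D'')>\gamma$. The quantity $|D\phi_i-D''\phi_i|$ is at most $2$ and has conditional mean at least $s$. So it exceeds $s/2$ with conditional probability at least $s/4$. Except with probability $2^{nk}e^{-sN/4}\le\delta$, every such $D''$ therefore has an $i$ with $|D\phi_i-D''\phi_i|>s/2$. Assume from now on that this is so.

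Fix $g\in\mathcal G$, and suppose that $D'$ satisfies $|D\phi_i-D'\phi_i|\le s/4$ for all $i$. By Hoeffding's inequality, a sample of $k$ points from $D'$ estimates the means of $g,\phi_1,\dots,\phi_N$ to within $s/4$, except with probability $2(N+1)e^{-ks^2/32}\le1/2$. The empirical distribution $D''$ of an accurate sample is within $s/2$ of $D$ on every $\phi_i$, so $d_{\mathcal G}(D,D'')\le\gamma$. Hence $|D'g-Dg|\le\gamma+s/4\le2\gamma$.

Since $|D'g-Dg|$ never exceeds $2$, it follows that every distribution $D'$ satisfies
$$|D'g-Dg|\le2\gamma+\frac8s\max_i|D'\phi_i-D\phi_i| . \tag{4}$$
In particular,
$$\max_{D'}\ \min_{p\in\mathcal N^\Phi_{8/s}}(D'-D)(g-p)\le2\gamma .$$
By the minimax theorem, a single $p$ works for all $D'$. Taking point masses for $D'$ shows that $g$ is everywhere at most
$$u=p+D(g-p)+2\gamma .$$
We have $Du=Dg+2\gamma$, and $u$ has weight at most $8/s+(1+8/s+2)\le19/s$. Applying the same argument to $-g$, which also satisfies (4), gives $\ell\le g$ with $D\ell=Dg-2\gamma$. $\square$

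Lemmas 7 and 8, with independent draws and $\delta=1/2$, prove Theorem 3(ii).

### 4.2 The Learning Algorithm

Given a dictionary for the input distribution, we learn by removing correlations from the residual. Including the hypothesis itself among the functions checked is an idea of Gopalan *et al.* [14]. Write $[v]_K$ for the truncation of $v$ to $[-K,K]$.

**Lemma 9** *Let $D$ be the marginal of $P$ on $X$, and let $0<\gamma\le1$. Suppose we are given a dictionary $\Phi$ of size $N$ that $\gamma$-approximates $\mathcal G$ under $D$ with weight $W\ge1$. Then $O(NW^2/\gamma^2)$ queries of tolerance $\gamma/(6W)$ suffice to find $h:X\to[-K,K]$ whose loss exceeds the infimum over $\mathcal N_K^{\mathcal G}$ by at most $8KT\gamma$. The time is polynomial in $N$, $W$, $1/\gamma$ and the time to evaluate $\Phi$.*

**Proof.** Let $\eta=T\gamma/(3W)$. Maintain a function $v:X\to[-T,T]$, initially zero. In each round, put $h=[v]_K$ and estimate $\mathbf E[(y-v)\phi]$ to within $\eta$ for every $\phi\in\Phi\cup\{h/K\}$. This requires tolerance $\eta/(2T)$. If some estimate has magnitude greater than $2\eta$ and sign $b$, replace $v$ by $[v+b\eta\phi]_T$. Otherwise output $h$.

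Each update reduces $\mathbf E(y-v)^2$ by at least $2\eta^2-\eta^2$. So there are at most $T^2/\eta^2=9W^2/\gamma^2$ updates. At the end, every correlation checked has magnitude at most $3\eta$.

Any $f\in\mathcal N_K^{\mathcal G}$ is within $K\gamma$ in $L^1(D)$ of a member of $\mathcal N_{KW}^\Phi$. Hence
$$|\mathbf E[(y-v)f]|\le3\eta KW+2KT\gamma,\qquad|\mathbf E[(y-v)h]|\le3\eta K .$$
Finally,
$$\mathbf E(y-h)^2-\mathbf E(y-f)^2=\mathbf E\big[(v-h)^2-(v-f)^2\big]+2\mathbf E[(y-v)(f-h)] .$$
The first term on the right is at most zero, because $h(x)$ is the nearest point of $[-K,K]$ to $v(x)$. The second is at most $12\eta KW+4KT\gamma=8KT\gamma$. $\square$

It remains to find the dictionary without knowing $D$. We search by multiplicative updates, as in [10, 15]. Brackets make the search possible because the width $u-\ell$ is itself a linear combination of the dictionary. Checking the means of the dictionary therefore checks all the widths at once.

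**Proof of Theorem 3(iii).** Let $\tau=\gamma/(8N)$, and let $D_1$ be uniform on $X$. In round $t$, take a dictionary $\Phi_t$ of size at most $N$ that $\gamma$-brackets $\mathcal G$ under $D_t$ with weight $N$. Query $D\phi$ with tolerance $\tau$ for each $\phi\in\Phi_t$.

If some answer differs from $D_t\phi$ by more than $3\tau$, we know a sign $b$ with $b(D\phi-D_t\phi)>2\tau$. Set $D_{t+1}(x)\propto D_t(x)e^{2\tau b\phi(x)}$. By Hoeffding's lemma,
$$\mathrm{KL}(D\|D_t)-\mathrm{KL}(D\|D_{t+1})=2\tau bD\phi-\ln D_te^{2\tau b\phi}\ge4\tau^2-2\tau^2 .$$
Since $\mathrm{KL}(D\|D_1)\le n\ln2$, there are at most $n/\tau^2$ such rounds.

Otherwise we stop. Then $|D\phi-D_t\phi|\le4\tau$ throughout $\Phi_t$, so each bracket satisfies $D(u-\ell)\le\gamma+8N\tau=2\gamma$. Thus $\Phi_t$ $2\gamma$-approximates $\mathcal G$ under $D$, and Lemma 9 gives excess loss at most $16KT\gamma$. The total cost is $O(nN^3/\gamma^2)$. $\square$

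This completes the proof of Theorem 3.

### 4.3 Products and Deeper Networks

The search above need not be fast. If a fast learner is already available, however, Lemmas 5 and 8 produce a dictionary quickly, and dictionaries can be multiplied.

**Theorem 10** *Fix $k$. If $\mathcal G_1,\dots,\mathcal G_k\subseteq[-1,1]^X$ are time-efficiently learnable, then so are $\mathcal H=\{g_1\cdots g_k:g_i\in\mathcal G_i\cup\{1\}\}$ and $\mathcal N_K^{\mathcal H}$. The same holds for query-efficient learning.*

**Proof.** By Lemmas 5 and 8, for each $i$ and $\gamma$ we can efficiently find a dictionary that $\gamma$-approximates $\mathcal G_i\cup\{1\}$ under the unknown marginal $D$. Its size and weight are polynomial in $n$ and $1/\gamma$, and the failure probability is at most $1/(3k)$.

Suppose such procedures are available for two classes. Find a dictionary $\Phi$ for the first with error $\gamma/2$, and let $W$ be its weight. Then find $\Phi'$ for the second with error $\gamma/(2W)$, and let $W'$ be its weight. If $p$ and $p'$ approximate $g$ and $g'$, then $|p|\le W$, so
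$$D|gg'-pp'|\le D|g-p|+W\,D|g'-p'|\le\gamma .$$
Thus $\{\phi\phi':\phi\in\Phi,\phi'\in\Phi'\}$ $\gamma$-approximates the product class with weight $WW'$. All parameters remain polynomial. Apply this step $k-1$ times, and then use Lemma 9. $\square$

**Corollary 11** *Let $\mathcal G$ be time-efficiently learnable.*

*(a) If $\mathcal G$ is $\{0,1\}$-valued and $k$ is fixed, the class of all Boolean functions of $k$ members of $\mathcal G$ is time-efficiently learnable.*

*(b) Consider networks of fixed depth and arbitrary width whose first layer consists of members of $\mathcal G$. Each later unit applies a fixed function $\sigma$ to an affine combination of the previous layer, with coefficients of total magnitude at most $K$. If $\sigma$ is a polynomial, these networks are time-efficiently learnable. If $\sigma$ is merely continuous, they are learnable in time polynomial in $n$ for each fixed $K$, $T$ and $\epsilon$.*

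**Proof.** Let $\mathcal H_k$ be the products of $k$ members of $\mathcal G\cup\{1\}$. Multilinear expansion puts the class in (a) inside $\mathcal N_{3^k}^{\mathcal H_k}$. Expansion likewise puts the polynomial networks inside $\mathcal N_{K'}^{\mathcal H_k}$, with $k$ fixed and $K'$ polynomial in $K$.

For continuous $\sigma$, the inputs of all units lie in a fixed bounded interval. Approximate $\sigma$ by a polynomial on a slightly larger interval. By uniform continuity and induction on the depth, for each $\gamma$ there are constants $k,K'$ such that every network is uniformly within $\gamma$ of a member of $\mathcal N_{K'}^{\mathcal H_k}$. This changes the loss by $O(\gamma)$. Theorem 10 now applies in each case. $\square$

## 5 Learnable and Unlearnable Function Classes

### 5.1 Networks of Fixed Size

Theorem 3 lets us prove learnability without designing an algorithm. We use the cutting lemma [4] in the following form. For each dimension $d$ there is a constant $c_d$ such that, given $r\ge1$ and a finitely supported distribution of affine functions, $\mathbb R^d$ can be partitioned into at most $c_dr^d$ cells with this property: on each cell, the random function has constant sign (negative, zero or positive) with probability at least $1-1/r$.

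**Corollary 12** *Fix a feedforward architecture, including its number of inputs, and piecewise polynomial activations with finitely many pieces. Let $\mathcal G$ be the functions it computes with arbitrary real weights, truncated to $[-1,1]$, on any set $X$ of at most $2^n$ real input vectors. Then $\mathrm{mix}_{\mathcal G}(\gamma)=O(\gamma^{-c})$, with constants independent of $X$. Hence $\mathcal N_K^{\mathcal G}$ is query-efficiently learnable.*

**Proof.** Fix a pairing $\mu$ and a level $t\in(-1,1)$. Let $F(x,g)$ indicate that $g(x)\ge t$. For a constant $m$, the function $F(\cdot,g)$ is determined by the signs of $m$ polynomials in $x$ of bounded degree. To obtain them, run through all choices of activation pieces, comparing each unit's input with its breakpoints and the output with $t$. Using the monomials in $x$ as coordinates makes these polynomials affine on a fixed $\mathbb R^d$.

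Apply the cutting lemma to a random one of the $m$ polynomials of a random $g$. Let $F^+(x,g)$ and $F^-(x,g)$ be the maximum and minimum of $F(\cdot,g)$ over the points of $X$ in the cell containing $x$. For $x'$ independent of $g$,
$$\mathbf E[F^+(x',g)-F^-(x',g)]\le m/r .$$
Each $F^\pm$ is a sum of at most $c_dr^d$ products $a(x)b(g)$ with $\{0,1\}$-valued factors. So its mean changes by at most $\lambda(\mu)c_dr^d$ when $x$ is replaced by $x'$. Since $F^-\le F\le F^+$, integration over $t$ gives
$$\Delta(\mu)\le2m/r+2\lambda(\mu)c_dr^d .$$
Take $r=4m/\gamma$. $\square$

Even for these networks, the dictionary must depend on the distribution. Hatami, Hosseini and Lovett [16] constructed a set $X\subset\mathbb R^3$ of at most $2^n$ points, a class $\mathcal G$ of $\pm1$-valued linear threshold functions on it, and a distribution $\nu$ on $X\times\mathcal G$ such that
$$|\mathbf E_\nu[g(x)a(x)b(g)]|\le2^{-\Omega(n)}\quad\text{whenever }|a|,|b|\le1. \tag{5}$$

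**Corollary 13** *This class is query-efficiently learnable. However, if one dictionary of size $N$ $\frac12$-approximates it with weight $N$ under every distribution, then $N=2^{\Omega(n)}$.*

**Proof.** The first claim follows from Corollary 12. For the second, let $p_g=\sum_iw_{g,i}\phi_i$ approximate $g$ under $\nu(\cdot\mid g)$. Then $\mathbf E_\nu[g(x)p_g(x)]\ge1/2$. By (5), each of the $N$ terms contributes at most $N2^{-\Omega(n)}$. $\square$

The gap between statistical queries and regression on fixed features can therefore be exponential. For monomials, the separation in [7] is between $2^{\tilde O(n^{1/3})}$ and $2^{\Omega(\sqrt n)}$. Patel [22] gives a related separation for noise-free learning.

### 5.2 Efficiently Enumerable Classes

A class whose restrictions to samples can be enumerated in polynomial time is efficiently learnable from examples [21]. It need not be learnable from queries. Feldman [10] showed that lines over a finite field are hard for statistical queries, and the mixing function explains why.

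Let $\mathcal G$ be the indicators of the non-vertical lines in $\mathbb F_p^2$, and let $\mu$ be uniform on incident pairs of a point and a line. The incidence graph is $p$-regular with second singular value $\sqrt p$. So $\lambda(\mu)=p^{-1/2}$, while $\Delta(\mu)=1-1/p$. Theorem 3(i) gives cost $\Omega(p^{1/4})$, which is exponential in the bit length.

This class has VC-dimension two. Under every $D$, it is therefore $\gamma$-approximated by $O(\gamma^{-2})$ of its own members [17]. Hence bracketing cannot be weakened to approximation in Theorem 3.

### 5.3 Dual Classes

The *dual* of $\mathcal G$ has domain $\mathcal G$ and consists of the maps $g\mapsto g(x)$ for $x\in X$.

**Corollary 14** *If $|\mathcal G|\le2^n$, then $\mathcal G$ is query-efficiently learnable if and only if its dual is.*

**Proof.** Definition 2 is symmetric in points and functions. Merging points on which all of $\mathcal G$ agrees preserves $\Delta$ and cannot increase $\lambda$. So the two classes have the same mixing function, and Theorem 3 applies. $\square$

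## 6 Relationship with the Discrete Loss

Suppose now that labels, hypotheses and basis functions take values in $\{0,1\}$, and that the loss is the probability of misclassification. This is the setting of [7, 12].

**Theorem 15** *A $\{0,1\}$-valued class is query-efficiently learnable with the discrete loss if and only if it is so with the quadratic loss. The same holds for time-efficient learning. In particular, the criteria of Theorem 3 and Corollary 11(a) hold for the discrete loss.*

**Proof.** Lemmas 5, 8 and 9 lead efficiently from a learner to tests, from tests to a dictionary, and from a dictionary to a learner. The middle step does not involve the loss, so it suffices to adapt the other two.

In Lemma 5, use labels $1$ and $0$ in place of $T$ and $-T$, and put $h$ itself in $L$. Take a learner with $\epsilon=\gamma/4$ and cost $Q\ge2/\gamma$. The loss (1) becomes $\frac12-\frac b2(D'f-Df)$. On the event considered there, $g$ has loss less than $\frac12-\frac\gamma2$ and $h$ has loss at least $\frac12-\frac\gamma4$. So $h$ fails, and the rest of the proof is unchanged.

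In Lemma 9, take $K=T=1$ and let $h$ indicate that $v\ge1/2$. For $f\in\mathcal G$,
$$\Pr[h\ne y]-\Pr[f\ne y]=\mathbf E[(h-f)(1-2v)]+2\mathbf E[(y-v)(f-h)] .$$
The first term on the right is at most zero, and the second is bounded as before. $\square$

## 7 Discussion and Open Problems

Theorem 3 reduces the agnostic query complexity of a class to a question about expanders. It does not evaluate the mixing function, and the main open case is the class of monomials singled out in [21]. There the question is how far an expander between two families of subsets of $\{1,\dots,n\}$ can shift the probability of disjointness. The algorithm of [7], together with Theorem 15's version of Lemma 5 and with Lemma 6, gives $\mathrm{mix}(\gamma)\le2^{\tilde O(n^{1/3}\log(1/\gamma))}$. We do not know whether the mixing function is polynomial in $n$ for each fixed $\gamma$.

The exponent obtained in Theorem 10 grows exponentially with $k$, because an approximating function can be large on a set of small probability. An exponent polynomial in $k$ would make Corollary 11 much stronger for smooth activations.

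Finally, the mixing function governs queries rather than time, and Section 5.2 shows that examples can be more powerful than queries. The limits of polynomial-time agnostic learning from examples remain open.
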